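\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}_\mu}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\ns}{N_{\mathrm{stat}}}
\newcommand{\np}{N_{\mathrm{priv}}}

\title{From Item-Level to User-Level Privacy\\ via Vector-Valued $L_p$ Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When each user holds $m$ examples, a private learner must protect all of them at once. Ghazi et al.\ (2023) turn any item-level algorithm with privacy loss about $\eps^2/\sqrt m$ into a user-level algorithm with privacy loss $\eps$, and ask whether $\eps/\sqrt m$ suffices. We show that it does, provided that the far tail of the privacy loss is controlled. The reason is a more general principle. If an algorithm on $N$ examples is item-level private at nearly the \emph{same} $\eps$, with sufficiently small $\delta$, then it can be simulated under user-level privacy with $\widetilde O(N/m+(1+I)/\eps^2)$ users, where $I$ is the mutual information between its input and output. The simulator weights each hypothesis by an $L_q$ norm of its likelihood with $q<1$, and is analyzed through hypercontractivity for log-Lipschitz functions. We obtain the conjectured privacy loss for every concentrated-DP algorithm once $m\ge1/\eps$ and there are $\widetilde\Omega(\eps^{-2})$ users. For all $m$, we obtain it with only $O(\log(1/\delta)/\eps)$ extra users when the item-level $\delta$ is $\exp(-\widetilde\Theta(1/\eps))$. For every testing problem we get more than was conjectured: the user complexity is the item-level sample complexity divided by $m$, up to logarithms and an additive $\eps^{-2}$. The case of a single item-level guarantee with inverse-polynomial $\delta$ and a large output space remains open.
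\end{abstract}

\section{Introduction}

How much data a learner needs in order to protect the people who supplied it is a basic question of learning theory. Most private learners guarantee \emph{item-level} differential privacy (DP), which hides one example. If each person contributes $m$ examples, the appropriate requirement is \emph{user-level} DP, which hides all $m$. Group privacy gives user-level loss $\eps$ from item-level loss $\eps/m$. For i.i.d.\ examples one hopes to pay $\sqrt m$ in place of $m$.

This saving has been established for several tasks separately \citep{liu2020,levy2021,asi2024}. The general result is due to \citet[Theorem~10]{ghazi2023}. If $n_m(\eps,\delta)$ is the number of users that a task requires, then, with a small loss in success probability,
\begin{equation}\label{eq:ghazi}
n_m(\eps,\delta)\le\widetilde O\Big(\frac{n_1(\eps',\delta')}{m}+\frac{\log(1/\delta)}{\eps}\Big),\quad
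\eps'=\frac{\eps^2}{\log(1/\delta)\sqrt{m\log(m/\delta)}},\quad
\delta'=\Theta\Big(\frac{\delta\eps}{m\log(1/\delta)}\Big).
\end{equation}
In their Section~5 they ask whether $\eps'$ can be raised to roughly $\eps/\sqrt{m\log(1/\delta)}$. This would be optimal up to logarithms, by the lower bound for learning discrete distributions \citep{liu2020}.

In this paper, we approach the question through an idea that \citet{valpha2026} developed for generalization bounds. They fix a hypothesis $w$, take an $L_\alpha$ norm of the centered density $p(w|S)-p(w)$ over the data, and only then sum over $w$. The exponent is tunable, and the norm can be controlled by the stability of the density in each example. This order of operations suits user-level privacy. For fixed $w$, a norm of high order bounds the effect of \emph{every} small set of users at once. Since a user owns a random $1/n$ fraction of the examples, that norm is in turn bounded by a norm of order close to one, which measures information.

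\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{A reduction governed by information.} Item-level privacy at nearly the same $\eps$, together with mutual information $I$, gives user-level privacy with $\widetilde O(N/m+(1+I)/\eps^2)$ users (Theorem~\ref{th:main}).
\item \textbf{The conjectured privacy loss.} Item-level loss $\widetilde\Theta(\eps/\sqrt m)$ suffices under a tail condition that depends on $m$ only through logarithms (Corollary~\ref{cor:two}). Concentrated DP supplies this condition (Corollary~\ref{cor:zcdp}). A second reduction keeps the additive term of \eqref{eq:ghazi} and pays only through a smaller $\delta'$ (Theorem~\ref{th:one}).
\item \textbf{A linear saving for testing.} For problems with few possible outputs, the whole item-level sample complexity, including its privacy terms, is divided by $m$ (Corollary~\ref{cor:finite}).
\end{enumerate}

\section{Preliminaries and Related Work}

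\subsection{User-Level Learning Setup}

The example space $\mathcal Z$ and the hypothesis space $\mathcal W$ are countable. An item-level algorithm $A$ is a kernel $p(w|S)$ with $S\in\mathcal Z^N$. It is $(\eps,\delta)$-DP if $\sum_w(p(w|S)-e^\eps p(w|S'))_+\le\delta$ whenever $S,S'$ differ in one example. It is $\rho$-zCDP if, for such pairs, the R\'enyi divergence of each order $t>1$ is at most $\rho t$ \citep{bun2016}. We assume that $A$ is symmetric in its examples. Permuting them at random achieves this and preserves both privacy and the output law on i.i.d.\ data.

A user-level algorithm $B$ receives $s\in(\mathcal Z^m)^n$, and two inputs are neighbors if they differ in one user. Privacy is required for all inputs. For a distribution $\mu$ on $\mathcal Z$, let $\err(B,A)$ be the total variation (TV) distance between the law of $B(s)$ for $s\sim\mu^{\otimes nm}$ and the law of $A(S)$ for $S\sim\mu^{\otimes N}$. On any task, the success probabilities of $A$ and $B$ differ by at most this amount. Our algorithms $B$ never depend on $\mu$.

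Throughout, $\eps\in(0,1]$, $\delta,\beta\in(0,1/2]$, $M=nm$, and
\begin{equation}\label{eq:par}
\lambda=\frac{\eps}{10},\qquad k=\Big\lceil\frac{\log(20/\delta)}{\lambda}\Big\rceil,\qquad K=5k,\qquad
\Lambda=\log\frac{12M}{\beta},\qquad \alpha=\frac{4\Lambda}{\lambda}.
\end{equation}
Thus $K=\Theta(\log(1/\delta)/\eps)$ and $\alpha=\Theta(\Lambda/\eps)$. The notation $\widetilde O$ treats $\beta$ as constant and hides factors polylogarithmic in $M$, $1/\eps$ and $1/\delta$.

\subsection{Generic Reductions and Private Extensions}

\textbf{Reductions.} \citet{ghazi2021} and \citet{bun2023} treat the regime in which one user has enough examples to solve the task alone. The reduction \eqref{eq:ghazi} covers all $m$. It tests privately that all datasets obtained by deleting $\Theta(K)$ users give mutually $\eps$-close outputs. The budget $\eps$ is then shared among $K\approx1/\eps$ users, which accounts for the factor $\eps^2$. Our reduction allows each deleted user a change of order $\eps$.

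\textbf{Tools that we borrow.} Concentration of $\log p(w|S)$ for fixed $w$ goes back to \citet{cummings2016}. \citet[Lemma~32]{ghazi2023} extend it to approximate DP by repairing the likelihood so that it becomes log-Lipschitz. Our Lemma~\ref{lem:repair} is a form of that step. We prove it by coordinatewise repair, as in \citet{jha2013}, using an observation of \citet{crandall1980}. Lemma~\ref{lem:wrap} combines the pointwise extension of \citet{borgs2018} with propose-test-release \citep{dwork2009}. Lemma~\ref{lem:hyper} follows the classical tensorization proof of forward and reverse hypercontractivity \citep[see][]{odonnell2014}. The gain from restricting a functional inequality to functions with small log-gradient appears in \citet{bobkov1997}.

\subsection{The Vector-Valued Norm \texorpdfstring{$\Gamma_q$}{Gamma-q}}

Write $\|f\|_t=(\E f^t)^{1/t}$ for nonnegative $f$ and real $t\ne0$. This is nondecreasing in $t$. The correlation $V_\alpha$ of \citet{mojahedian2019}, used by \citet{valpha2026}, is $\sum_w\|p(w|S)-p(w)\|_\alpha$. We need its uncentered counterpart at exponents below one:
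\[
\Gamma_q(A,\mu)=\sum_{w\in\mathcal W}\|p(w|S)\|_q,\qquad S\sim\mu^{\otimes N},\quad \tfrac12\le q\le1 .
\]
This is an exponential of the information of \citet{sibson1969}. We have $\Gamma_q\le\Gamma_1=1$, with equality when the output is independent of $S$.

\section{The \texorpdfstring{$\Gamma_q$}{Gamma-q} Reduction Framework}\label{sec:main}

\subsection{A general reduction}

\begin{theorem}[General reduction]\label{th:main}
Let $n\ge\max\{8N/m,\,64\alpha K\}$ and $\theta=32\alpha K/n$. Suppose that $A$ uses $N$ examples and is item-level
\begin{equation}\label{eq:tail}
\Big(\frac{\eps}{1280\Lambda},\;e^{-3K\Lambda}\Big)\text{-DP}.
\end{equation}
Then there is a user-level $(\eps,\delta)$-DP algorithm $B$ on $n$ users such that, for every $\mu$,
\[
\err(B,A)\le\beta+2\big(1-\Gamma_{1-\theta}(A,\mu)\big).
\]
\end{theorem}

We call \eqref{eq:tail} the \emph{tail condition}. It contains no power of $m$.

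\begin{proof}[Proof Sketch]
Give $w$ the weight $\|p(w|S)\|_q$, where $S$ is a random subsample of the pooled examples and $q=1-\theta/2$. Given the pool, deleting $r$ users deletes a random $r/n$ fraction of it. By hypercontractivity, the moments of orders $\pm\alpha$ of the weight after this deletion are controlled by the norms of orders $1$ and $1-\theta$ before it. These moments are high enough to cover all $n^r$ choices of users. A pointwise Lipschitz extension then makes the weights private on every input. Appendix~\ref{app:main} gives the full proof.
\end{proof}

\subsection{Information specialization (rate form)}

\begin{lemma}\label{lem:info}
Let $0<\theta\le1/2$ and $W=A(S)$. Then $1-\Gamma_{1-\theta}\le2\theta\, I(S;W)$. If $A$ is $(\eps_0,\delta_0)$-DP, then also $1-\Gamma_{1-\theta}\le\theta N\eps_0^2+2\sqrt{2N\delta_0}$.
\end{lemma}

Suppose that \eqref{eq:tail} holds and that $I(S;W)\le I$ for the distributions of interest. Theorem~\ref{th:main} and Lemma~\ref{lem:info} then give $\err(B,A)\le2\beta$ whenever
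\begin{equation}\label{eq:rate}
n\ \ge\ \frac{8N}{m}+C\,\frac{(1+I)\,\Lambda\log(1/\delta)}{\beta\,\eps^2},
\end{equation}
where $C$ is an absolute constant.

\paragraph{Why these two terms appear.}
A user-level $(\eps,0)$-DP algorithm on $n$ users is itself an item-level $(\eps,0)$-DP algorithm with $N=nm$. Since the users are independent, it has $I(S;W)\le n\eps(e^\eps-1)\le2n\eps^2$. Hence $N/m+I/\eps^2\le3n$. Inequality~\eqref{eq:rate} is an approximate converse to this observation.

\section{The Conjectured Privacy Loss: \texorpdfstring{$\eps/\sqrt m$}{epsilon over root m}}\label{sec:conj}

An algorithm with item-level loss $\eps_0$ carries information of order $N\eps_0^2$. With $N\approx nm$, this is at most $n\eps^2$ when $\eps_0\lesssim\eps/\sqrt m$.

\begin{corollary}\label{cor:two}
In the setting of Theorem~\ref{th:main}, suppose that $A$ is also $(\eps_0,\delta_0)$-DP with
\[
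\eps_0=\sqrt{\frac{\beta}{8\alpha Km}}=\Theta\Big(\frac{\eps\sqrt{\beta/\Lambda}}{\sqrt{m\log(1/\delta)}}\Big),\qquad \delta_0=\frac{\beta^2}{32N}.
\]
Then $\err(B,A)\le3\beta$ for every $\mu$.
\end{corollary}

Up to the factor $\sqrt{\beta/\Lambda}$, this is the privacy loss proposed by \citet{ghazi2023}, and it is required only at an inverse-polynomial $\delta_0$.

\subsection{Concentrated privacy}

\begin{corollary}\label{cor:zcdp}
Let $n\ge\max\{8N/m,64\alpha K\}$, and let $A$ be $\rho$-zCDP with
\[
\rho=\min\Big\{\frac{\beta}{16\alpha Km},\ \frac1{(160\alpha)^2K\Lambda}\Big\}=\widetilde\Theta\Big(\frac{\eps^2}{m+1/\eps}\Big).
\]
Then some user-level $(\eps,\delta)$-DP algorithm on $n$ users has $\err(B,A)\le2\beta$ for every $\mu$.
\end{corollary}

No separate tail condition is needed here. For $m\ge1/\eps$ the requirement is $\sqrt\rho=\widetilde\Theta(\eps/\sqrt m)$. The corollary covers, for example, adaptive compositions of Gaussian and exponential mechanisms.

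\subsection{The endpoint \texorpdfstring{$q=1$}{q=1} and few users}

If the loss $\eps/\sqrt m$ holds at the small $\delta$ of \eqref{eq:tail}, then the additive term drops to $K$.

\begin{theorem}[Reduction with few users]\label{th:one}
Let $n\ge N/m+K$, and let $A$ be $\big(\eps/(120\sqrt{m\Lambda}),\,e^{-3K\Lambda}\big)$-DP. Then some user-level $(\eps,\delta)$-DP algorithm on $n$ users has $\err(B,A)\le\beta$ for every $\mu$.
\end{theorem}

The proofs are in Appendix~\ref{app:cor}. To compare the bounds, consider a task that is solved under $\rho$-zCDP with $\ns+\np/\sqrt\rho$ examples, for every $\rho$. Table~\ref{tab} lists the results. The known reduction loses a factor $1/\eps$ in one main term or the other. Corollary~\ref{cor:zcdp} loses it in neither.

\begin{table}[h]
\centering
\begin{tabular}{@{}ll@{}}
\toprule
\textbf{Reduction} & \textbf{Users, up to logarithmic factors}\\
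\midrule
\citet{ghazi2023} & $\ns/m+\np/(\eps^2\sqrt m)+1/\eps$\\
The same at constant $\eps$, on a subsample of users & $\ns/(\eps m)+\np/(\eps\sqrt m)+1/\eps$\\
Theorem~\ref{th:one}, all $m$ & $\ns/m+\np/(\eps^{3/2}\sqrt m)+1/\eps$\\
Corollary~\ref{cor:zcdp}, $m\ge1/\eps$ & $\ns/m+\np/(\eps\sqrt m)+1/\eps^2$\\
\bottomrule
\end{tabular}
\caption{Generic user-level bounds for a task with a zCDP learner.}\label{tab}
\end{table}

\section{Beyond the Square Root: Testing Problems}\label{sec:test}

Information can be small for reasons other than privacy. In that case Theorem~\ref{th:main} saves a full factor $m$.

\begin{corollary}\label{cor:finite}
Let $2\le|\mathcal W|<\infty$ and $\delta\le\beta\eps/|\mathcal W|$. If $A_0$ is item-level $(\eps,\delta)$-DP on $N_0$ examples, then some user-level $(\eps,\delta)$-DP algorithm on
\[
\widetilde O\Big(\frac{N_0}{m}+\frac{\log|\mathcal W|}{\eps^2}\Big)
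\]
users has $\err(B,A_0)\le3\beta$ for every $\mu$.
\end{corollary}

For a test, a majority vote over disjoint groups of users restores the success probability. Also, every user-level algorithm is an item-level algorithm. Hence, for every testing problem and every $\delta$ below a small constant times $\eps$,
\begin{equation}\label{eq:test}
\frac{n_1(\eps,\delta)}{m}\ \le\ n_m(\eps,\delta)\ \le\ \widetilde O\Big(\frac{n_1(\eps,\delta)}m+\frac1{\eps^2}\Big).
\end{equation}

\textbf{Example 5.1 (Identity testing).} Testing identity to a given distribution on $J$ points, at TV distance $\zeta$, has
\[
n_1=\Theta\Big(\frac{\sqrt J}{\zeta^2}+\frac{\sqrt J}{\zeta\sqrt\eps}+\frac{J^{1/3}}{\zeta^{4/3}\eps^{2/3}}+\frac1{\zeta\eps}\Big)
\]
\citep{acharya2018}. The conjectured reduction would divide the second term by $m^{3/4}$. Inequality~\eqref{eq:test} divides every term by $m$. It determines $n_m$ up to logarithms whenever $n_1/m\ge\eps^{-2}$.

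\begin{remark}
The exponent $2$ in \eqref{eq:test} cannot be lowered. Distinguishing a fair coin from one of bias $\zeta$ has $n_1=O(\zeta^{-2}+(\zeta\eps)^{-1})$. The two laws of one user are $O(\zeta\sqrt m)$ apart in TV, so the coupling bound of \citet{acharya2018} gives $n_m=\Omega(1/(\eps\zeta\sqrt m))$. For small $c>0$, take $m=\lceil\eps^{-2c}\rceil$ and $\zeta\sqrt m=\eps^{1-c}$. Then $n_1/m=O(\eps^{-2+2c})$, while $n_m=\Omega(\eps^{-2+c})$.
\end{remark}

\section{Conclusion and Limitations}

The cost of user-level privacy splits into two parts: item-level privacy at nearly the same $\eps$, and information of order at most $n\eps^2$. The familiar factor $\sqrt m$ is what one pays to deduce the second part from item-level privacy alone. This split gives the linear dependence on $\eps$ that \citet{ghazi2023} asked for, and a larger saving for testing.

\paragraph{Limitations.}
First, we do not settle the strongest reading of their question, in which $\delta'$ stays as in \eqref{eq:ghazi} and nothing else is known about $A$. For large output spaces we need concentrated DP or some guarantee at $\delta'=e^{-3K\Lambda}$. Second, Corollary~\ref{cor:zcdp} needs $\widetilde\Omega(\eps^{-2})$ users, and it does not reach the conjectured loss when $m<1/\eps$. Third, like \eqref{eq:ghazi}, our reductions are not computationally efficient.

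\appendix

\section{Master Lemmas}\label{app:lemmas}

A function $f\ge0$ is \emph{$\kappa$-log-Lipschitz} if $f(x)\le e^\kappa f(x')$ for all adjacent $x,x'$. Tuples are adjacent if they differ in one coordinate, and $N$-subsets are adjacent if they differ by one swap. Such a function is either positive or identically zero. The property is preserved by averaging.

\subsection{Repairing the likelihood}

\begin{lemma}\label{lem:repair}
Let $A$ be $(\eps_0,\delta_0)$-DP and $S\sim\mu^{\otimes N}$. There are symmetric $2\eps_0$-log-Lipschitz functions $\tilde p(w|\cdot)$ on $(\operatorname{supp}\mu)^N$ with $\E\tilde p(w|S)=\E p(w|S)$ for each $w$ and the following property. For every $q\in[1/2,1]$ and every $\sigma$-field $\mathcal G$,
\begin{equation}\label{eq:close}
\sum_w\E\Big|\E[p(w|S)^q\mid\mathcal G]^{1/q}-\E[\tilde p(w|S)^q\mid\mathcal G]^{1/q}\Big|\le2\sqrt{2N\delta_0}.
\end{equation}
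\end{lemma}

\begin{proof}
\textbf{Step 1: One variable.} Let $\varphi\ge0$ be a bounded function of $Z\sim\mu$. The expression
$\E(a-\varphi)_+-\E(\varphi-e^{2\eps_0}a)_+$
is continuous and nondecreasing in $a\ge0$, is nonpositive at $0$, and tends to infinity. Let $a$ be its smallest root, and let $\mathsf C\varphi$ be $\varphi$ clipped to $[a,e^{2\eps_0}a]$. Then $\mathsf C$ preserves the mean and commutes with multiplication by positive constants. The expression is nonincreasing in $\varphi$, so $a$ and $\mathsf C\varphi$ are nondecreasing in $\varphi$. It follows that
\begin{equation}\label{eq:ct}
\E(\mathsf C\varphi-\mathsf C\varphi')_+\le\E[\mathsf C(\varphi\vee\varphi')-\mathsf C\varphi']=\E(\varphi-\varphi')_+ .
\end{equation}
Put $v=\E(\varphi(Z)-e^{\eps_0}\varphi(Z'))_+$, where $Z'$ is an independent copy of $Z$. By the choice of $a$,
\[
\tfrac12\E|\varphi-\mathsf C\varphi|=\E(\varphi-e^{2\eps_0}a)_+=\E(a-\varphi)_+ .
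\]
If $\E\varphi\le e^{\eps_0}a$, the middle term is at most $\E(\varphi-e^{\eps_0}\E\varphi)_+$. Otherwise the last term is at most $\E(\E\varphi-e^{\eps_0}\varphi)_+$. Both bounds are at most $v$ by Jensen's inequality. Hence $\E|\varphi-\mathsf C\varphi|\le2v$.

\textbf{Step 2: All variables.} Let $\mathsf C_i$ act on coordinate $i$. Put $v_{j,c}(f)=\E(f(S)-cf(S^{(j)}))_+$, where $S^{(j)}$ resamples coordinate $j$. By \eqref{eq:ct} and homogeneity, $v_{j,c}(\mathsf C_if)\le v_{j,c}(f)$ for $j\ne i$ and all $c>0$. Define $\tilde p(w|\cdot)=\mathsf C_N\cdots\mathsf C_1p(w|\cdot)$.

With $c=e^{2\eps_0}$, the quantity $v_{j,c}$ vanishes after step $j$ and stays zero. So $\tilde p(w|\cdot)$ is $2\eps_0$-log-Lipschitz. With $c=e^{\eps_0}$, step $j$ changes the function by at most $2v_{j,c}(p(w|\cdot))$ in $L_1$, and privacy gives $\sum_wv_{j,c}(p(w|\cdot))\le\delta_0$. Therefore $\sum_w\E|p-\tilde p|\le2N\delta_0$. Averaging $\tilde p$ over permutations makes it symmetric and preserves these properties.

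\textbf{Step 3: Norms.} For $f,f'\ge0$ we have $\|f\|_q^q\le\|f'\|_q^q+\|f-f'\|_1^q$. Raising this to the power $1/(2q)\le1$ and using symmetry gives $\big|\|f\|_q^{1/2}-\|f'\|_q^{1/2}\big|\le\|f-f'\|_1^{1/2}$. Thus
\[
\big|\|f\|_q-\|f'\|_q\big|\le\|f-f'\|_1^{1/2}\big(\|f\|_1^{1/2}+\|f'\|_1^{1/2}\big).
\]
Apply this conditionally on $\mathcal G$. The Cauchy--Schwarz inequality for $\sum_w\E$, together with $\sum_w\E p=\sum_w\E\tilde p=1$, yields \eqref{eq:close}.
\end{proof}

\subsection{From deletion envelopes to privacy}

For $R\subseteq[n]$, let $s_{-R}$ be $s$ without the users in $R$. Suppose that we are given weights $g(w|s_{-R})\ge0$ for $|R|\le K$, and a probability distribution $P_s$ on $\mathcal W$ for each $s$. Define
\begin{gather*}
g^-_s(w)=\min_{|R|\le K}e^{\lambda|R|}g(w|s_{-R}),\qquad
g^+_s(w)=\max_{|R|\le K}e^{-\lambda|R|}g(w|s_{-R}),\\
\Delta(s)=\sum_w\Big[(P_s(w)-g^-_s(w))_++(g^+_s(w)-P_s(w))_+\Big].
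\end{gather*}

\begin{lemma}\label{lem:wrap}
There is a user-level $(\eps,\delta)$-DP algorithm whose output law $B_s$ satisfies $\mathrm{TV}(B_s,P_s)\le2\Delta(s)$ for all $s$.
\end{lemma}

\begin{proof}
Let $d$ count the users in which two datasets differ, and let $H=\{t:\Delta(t)\le1/2\}$. If $H$ is empty, any constant algorithm works. For $t\in H$, the total mass of $g_t^-$ is at least $1/2$ and that of $g_t^+$ is at most $3/2$. Deleting the users on which $t$ and $t'$ differ shows that
\begin{equation}\label{eq:compat}
g_t^-\le e^{2\lambda d(t,t')}g^+_{t'}\qquad\text{whenever }d(t,t')\le K.
\end{equation}

\textbf{Step 1: Extension near $H$.} For $s$ with $d(s,H)\le k$, define pointwise
\[
h_s=\sup\big\{e^{-4\lambda d(s,t)}g_t^-:\ t\in H,\ d(s,t)\le4k\big\},\qquad Z_s=\sum_wh_s(w),\qquad Q_s=h_s/Z_s .
\]
Let $t_0\in H$ be nearest to $s$. The term $t_0$ gives $Z_s\ge\frac12e^{-4\lambda k}$. By \eqref{eq:compat}, $h_s\le e^{2\lambda k}g^+_{t_0}$, so $Z_s$ is finite.

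Let $s'$ be a neighbor of $s$, also within distance $k$ of $H$. Every term with $d(s,t)<4k$ is at most $e^{4\lambda}h_{s'}$. By \eqref{eq:compat}, every term with $d(s,t)=4k$ is at most $e^{-16\lambda k}e^{10\lambda k}g^+_{t_0}$. Hence
\[
h_s\le e^{4\lambda}h_{s'}+e^{-6\lambda k}g^+_{t_0}.
\]
Put $\tau=e^{-\lambda k}\le\delta/20$. The last term has mass at most $3\tau^2\min\{Z_s,Z_{s'}\}\le\tau\min\{Z_s,Z_{s'}\}$. Exchanging $s$ and $s'$ and summing gives $Z_{s'}\le e^{4\lambda}(1+\tau)Z_s$. So for every event $E$,
\begin{equation}\label{eq:Q}
Q_s(E)\le e^{8\lambda}(1+\tau)Q_{s'}(E)+\tau\le e^{8\lambda}\big(Q_{s'}(E)+2\tau\big).
\end{equation}

\textbf{Step 2: Testing the distance to $H$.} Let $\sigma(i)=1/(1+e^{2\lambda(i-k/2)})$. Put $\phi(0)=1$, $\phi(i)=\sigma(i)$ for $0<i<k$, and $\phi(i)=0$ for $i\ge k$. Then $|\phi-\sigma|\le\tau$. Both $\sigma$ and $1-\sigma$ change by a factor at most $e^{2\lambda}$ per step. Thus $\phi(i)\le e^{2\lambda}(\phi(i')+2\tau)$ for $|i-i'|\le1$, and the same holds for $1-\phi$.

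On input $s$, sample from $Q_s$ with probability $\phi(d(s,H))$, and otherwise output a fixed hypothesis. If $\phi(d(s,H))>0$, then $s$ and all its neighbors are within distance $k$ of $H$, so \eqref{eq:Q} applies. Adding the two branches gives, for all neighbors $s,s'$,
\[
B_s(E)\le e^{10\lambda}\big(B_{s'}(E)+6\tau\big)\le e^\eps B_{s'}(E)+\delta .
\]

\textbf{Step 3: Accuracy.} If $s\notin H$, then $2\Delta(s)>1$. If $s\in H$, then $B_s=Q_s$, and $g^-_s\le h_s\le g_s^+$ by \eqref{eq:compat}. Hence $\sum_w|h_s-P_s|\le\Delta(s)$ and $\sum_w|Q_s-h_s|=|1-Z_s|\le\Delta(s)$. So $\mathrm{TV}(B_s,P_s)\le\Delta(s)$.
\end{proof}

\subsection{A moment criterion}

For a function $\psi$ on the $N$-subsets of $[M]$, let $\|\psi\|_t$ refer to a uniform $N$-subset. For $D\subseteq[M]$, let $G(D)$ be the $L_q$ norm of $\psi$ on a uniform $N$-subset of $[M]\setminus D$.

\begin{lemma}\label{lem:moment}
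Let $(n-K)m\ge N$ and $1/2\le q_0\le q\le1$, and let $A$ be $(\kappa/2,e^{-3K\Lambda})$-DP. Suppose that for every positive $\kappa$-log-Lipschitz $\psi$, every $1\le r\le K$, and a uniform set $D$ of size $rm$,
\begin{equation}\label{eq:mom}
\E\Big(\frac{G(D)}{\|\psi\|_1}\Big)^{\alpha}\le e^{2\Lambda r},\qquad
\E\Big(\frac{\|\psi\|_{q_0}}{G(D)}\Big)^{\alpha}\le e^{2\Lambda r}.
\end{equation}
Then some user-level $(\eps,\delta)$-DP algorithm has $\err(B,A)\le\beta+2(1-\Gamma_{q_0}(A,\mu))$ for every $\mu$.
\end{lemma}

\begin{proof}
Let $g(w|s_{-R})$ be the $L_q$ norm of $p(w|S)$ when $S$ is drawn without replacement from the examples of $s_{-R}$. Let $P_s(w)$ be the mean of $p(w|S)$ when $S$ is drawn in this way from all of $s$. Take $B$ from Lemma~\ref{lem:wrap}. It does not depend on $\mu$.

Now let $s\sim\mu^{\otimes M}$. Each of these subsamples has law $\mu^{\otimes N}$. In particular, $\E P_s$ is the output law of $A$, so $\err(B,A)\le2\E\Delta(s)$.

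\textbf{Step 1: Pass to the repaired likelihood.} Take $\tilde p$ from Lemma~\ref{lem:repair}, and define $\tilde g,\tilde g^\pm,\tilde P,\tilde\Delta$ from it by the same formulas. Then
\[
\Delta\le\tilde\Delta+2\sum_w|P_s-\tilde P_s|+2e^{\lambda K}\sum_{|R|\le K}\sum_w|g(w|s_{-R})-\tilde g(w|s_{-R})| .
\]
By \eqref{eq:close}, conditioning on $s$, each sum over $w$ has mean at most $\xi=2\sqrt{2N}e^{-3K\Lambda/2}$. There are at most $(n+1)^K$ sets $R$, and $(n+1)e^\lambda\le e^\Lambda$. Since $8\sqrt{2N}\le e^\Lambda$ and $K\ge5$,
\begin{equation}\label{eq:pert}
\E\Delta-\E\tilde\Delta\le4e^{K\Lambda}\xi\le e^{-\Lambda}.
\end{equation}

\textbf{Step 2: Fix the output and replace the maximum by a norm.} Generate $s$ by drawing $X=(X_1,\dots,X_M)$ i.i.d.\ and assigning these examples to users by an independent uniform permutation. Fix $X$ and $w$, and put $\psi(T)=\tilde p(w|(X_i)_{i\in T})$. If $\psi=0$, then $w$ contributes nothing to $\tilde\Delta$, so assume $\psi>0$. We have $\tilde g(w|s_{-R})=G(D_R)$, where the index set $D_R$ owned by $R$ is uniform of size $|R|m$.

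Let $b=\|\psi\|_1=\tilde P_s(w)$ and $a=\|\psi\|_{q_0}$, so that $a\le G(\emptyset)\le b$. Bound the maximum over $R$ by a sum, and use \eqref{eq:mom} and $\alpha\lambda=4\Lambda$. With expectations over the permutation,
\[
\E\Big(\frac{\tilde g^+_s(w)\vee b}{b}\Big)^\alpha\le1+\sum_{r\ge1}n^re^{-4\Lambda r}e^{2\Lambda r}\le1+\eta,\qquad \eta=2e^{-\Lambda}.
\]
The same bound holds for $\E\big(a/(\tilde g_s^-(w)\wedge a)\big)^\alpha$. Both ratios are at least one, so their first moments are also at most $1+\eta$. This gives $\E(\tilde g^+_s(w)-b)_+\le\eta b$. By Jensen's inequality it also gives $\E[\tilde g^-_s(w)\wedge a]\ge(1-\eta)a$. The expected contribution of $w$ to $\tilde\Delta$ is therefore at most $2\eta b+b-a$.

\textbf{Step 3: Sum over outputs.} We have $\sum_w\E_Xb=1$. By Jensen's inequality and \eqref{eq:close},
\[
\sum_w\E_Xa\ge\sum_w\|\tilde p(w|S)\|_{q_0}\ge\Gamma_{q_0}-\xi\ge\Gamma_{q_0}-e^{-\Lambda}.
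\]
Together with \eqref{eq:pert}, this yields $\E\Delta\le6e^{-\Lambda}+1-\Gamma_{q_0}$. Finally, $12e^{-\Lambda}\le\beta$.
\end{proof}

\paragraph{Independent deletions.}
We will check \eqref{eq:mom} with a set $D$ that contains each index independently with probability $\pi=r/n$. The mean $rm$ of $|D|$ is an integer, so it is a mode and $\Pr[|D|=rm]\ge1/(M+1)$. Passing to a uniform set of size $rm$ therefore increases the mean of a nonnegative function by a factor at most $M+1$.

We also need subsamples of sets of arbitrary size. For $Y\subseteq[M]$, order $[M]$ uniformly at random, move the elements of $Y$ to the front without changing their relative order, and let $T(Y)$ be the first $N$ elements. Then:
\begin{enumerate}
\item[(a)] if $|Y|\ge N$, then $T(Y)$ is a uniform $N$-subset of $Y$;
\item[(b)] if $Y$ has a permutation-invariant law, then $T(Y)$ is a uniform $N$-subset of $[M]$;
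\item[(c)] for the same ordering, $T(Y)$ and $T(Y\cup\{i\})$ differ by at most one swap.
\end{enumerate}

\subsection{Hypercontractivity for log-Lipschitz functions}

Identify sets with their indicator vectors. Let $D_i\sim\mathrm{Bern}(\pi)$ and $U_i\sim\mathrm{Bern}(1/2)$ be independent, and put $Y_i=(1-D_i)U_i$.

\begin{lemma}\label{lem:hyper}
Let $u\ge2$, $u\kappa\le1/8$ and $0<8u\pi\le\gamma\le1/2$. If $f>0$ is $\kappa$-log-Lipschitz on $\{0,1\}^M$ and $F(D)=\E[f(Y)\mid D]$, then
\[
\|F\|_u\le\|f\|_{1+\gamma}\qquad\text{and}\qquad\|F\|_{-u}\ge\|f\|_{1-\gamma}.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: A Taylor estimate.} Let $V$ be centered with $|V|\le1/(4u)$, and let $0<|t|\le u$. By Taylor's theorem, $\E(1+V)^t=1+y$, where $y=\vartheta\,t(t-1)\E V^2/2$ and
\[
|\log\vartheta|\le(u+2)\cdot\frac87\cdot\frac1{4u}\le\frac47 .
\]
Hence $|y|\le0.09$, and $\log(1+y)$ is $y$ times a factor in $[0.95,1.05]$. Therefore
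\begin{equation}\label{eq:taylor}
\log\|1+V\|_t=\vartheta'\,\frac{t-1}{2}\,\E V^2\qquad\text{for some }\vartheta'\in[1/2,2].
\end{equation}

\textbf{Step 2: One coordinate.} Normalize $\E f=1$. Then $f=1+x(Y-\E Y)$ with $|x|\le e^\kappa-1\le1/(4u)$, and $F=1-\frac x2(D-\pi)$. Since $\E Y\in[1/4,1/2]$, we have $\mathrm{Var}f\ge3x^2/16$. Also $\mathrm{Var}F\le\pi x^2/4$. By \eqref{eq:taylor},
\[
\big|\log\|F\|_{\pm u}\big|\le\tfrac38u\pi x^2\le\tfrac3{64}\gamma x^2\le\min\big\{\log\|f\|_{1+\gamma},\,-\log\|f\|_{1-\gamma}\big\}.
\]

\textbf{Step 3: Induction on $M$.} Let $D',Y'$ be the first $M-1$ coordinates, and put $\Phi(D',y)=\E[f(Y',y)\mid D']$. This is $\kappa$-log-Lipschitz in $y$. Step~2, Minkowski's inequality and the induction hypothesis give, in that order,
\[
\|F\|_u\le\big\|\,\|\Phi\|_{L_{1+\gamma}(Y_M)}\big\|_{L_u(D')}
\le\big\|\,\|\Phi\|_{L_u(D')}\big\|_{L_{1+\gamma}(Y_M)}\le\|f\|_{1+\gamma}.
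\]
With the exponents $-u$ and $1-\gamma$, all three inequalities reverse. The middle one is then the reverse Minkowski inequality for $\Phi^{1-\gamma}$ with exponent $-u/(1-\gamma)$.
\end{proof}

\section{Proofs for Section~\ref{sec:main}: The \texorpdfstring{$\Gamma_q$}{Gamma-q} Reduction Framework}\label{app:main}

\subsection{Proof of Theorem~\ref{th:main} (General Reduction)}

Put $\gamma=\theta/2=16\alpha K/n\le1/4$, $q=1-\gamma$, $q_0=1-\theta$ and $\kappa=1/(16\alpha)$. Condition \eqref{eq:tail} says that $A$ is $(\kappa/2,e^{-3K\Lambda})$-DP. Also $(n-K)m\ge M/2\ge4N$. By Lemma~\ref{lem:moment} it remains to verify \eqref{eq:mom}. Fix $\psi$ and $r$, and let $\pi=r/n$.

\textbf{Step 1: Apply hypercontractivity.} Define $f(Y)=\E[\psi(T(Y))^q\mid Y]$. It is $\kappa$-log-Lipschitz by (c). Lemma~\ref{lem:hyper} applies with $u=2\alpha$, because $u\kappa=1/8$ and $8u\pi\le\gamma$. By (b) and conditional Jensen,
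\begin{equation}\label{eq:hc}
\|F\|_{2\alpha}\le\|f\|_{1+\gamma}\le\|\psi\|_{q(1+\gamma)}^q\le\|\psi\|_1^q,\qquad
\|F\|_{-2\alpha}\ge\|f\|_{1-\gamma}\ge\|\psi\|_{q^2}^q\ge\|\psi\|_{q_0}^q .
\end{equation}
Here we used $q(1+\gamma)\le1$ and $q^2\ge q_0$. The first of these is the reason for taking $q<1$.

\textbf{Step 2: Compare $F$ with $G^q$.} Fix $D$ with $|D|=rm$. Then $|Y|$ is a sum of at least $M/2$ fair bits, and $N\le M/8$. Hoeffding's inequality gives $\Pr[|Y|<N\mid D]\le e^{-M/16}$. Given $|Y|\ge N$, the set $T(Y)$ is a uniform $N$-subset of $[M]\setminus D$. Any two values of $\psi^q$ are within a factor $e^{N\kappa}\le e^{M/32}$. Since $M\ge n\ge128\alpha$,
\[
\Big|\frac{F(D)}{G(D)^q}-1\Big|\le e^{-M/32}\le e^{-4\alpha}.
\]
As $\alpha/q\le2\alpha$, the quantities $F(D)^{\alpha/q}$ and $G(D)^\alpha$ are within a factor $\exp(4\alpha e^{-4\alpha})\le2$.

\textbf{Step 3: Condition on the size.} By \eqref{eq:hc}, both $(F/\|\psi\|_1^q)^{\alpha/q}$ and $(\|\psi\|_{q_0}^q/F)^{\alpha/q}$ have mean at most one under independent deletions. So both expectations in \eqref{eq:mom} are at most $2(M+1)\le e^\Lambda$. \qed

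\subsection{Proof of Lemma~\ref{lem:info} (Information Bounds)}

Let $\Ent f=\E f\log f-\E f\log\E f$. If $\E f=1$, then Jensen's inequality under the measure with density $f$ gives $\E f^{1-\theta}\ge e^{-\theta\,\Ent f}$. Since $\theta/(1-\theta)\le2\theta$, homogeneity gives
\[
\|f\|_{1-\theta}\ge\E f-2\theta\,\Ent f\qquad\text{for every bounded }f\ge0 .
\]
The first claim follows because $\sum_w\Ent\,p(w|S)=I(S;W)$.

A $\kappa$-log-Lipschitz function of $N$ independent variables satisfies $\Ent f\le(N\kappa^2/8)\E f$ \citep[proof of Theorem~6.2]{boucheron2013}. Apply this with $\kappa=2\eps_0$ to the functions $\tilde p(w|\cdot)$ of Lemma~\ref{lem:repair}. We get $\sum_w\|\tilde p(w|S)\|_{1-\theta}\ge1-\theta N\eps_0^2$. Now use \eqref{eq:close} with the trivial $\sigma$-field. \qed

\section{Proofs for Sections~\ref{sec:conj} and~\ref{sec:test}}\label{app:cor}

In the setting of Theorem~\ref{th:main} we have $N\le nm/8$, and hence $\theta N\le4\alpha Km$.

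\subsection{Proof of Corollary~\ref{cor:two}}
By Theorem~\ref{th:main} and Lemma~\ref{lem:info}, $\err(B,A)\le\beta+8\alpha Km\eps_0^2+4\sqrt{2N\delta_0}=3\beta$. \qed

\subsection{Proof of Corollary~\ref{cor:zcdp} (Concentrated Privacy)}
A $\rho$-zCDP algorithm is $(\rho+2\sqrt{\rho\log(1/\delta_1)},\delta_1)$-DP for every $\delta_1\in(0,1)$ \citep[Proposition~1.3]{bun2016}. At $\delta_1=e^{-3K\Lambda}$, the first parameter is at most $5\sqrt{\rho K\Lambda}\le1/(32\alpha)$. This is \eqref{eq:tail}.

Letting the R\'enyi order tend to one shows that neighboring output laws have KL divergence at most $\rho$. Write $S=(Z_1,\dots,Z_N)$. By independence and convexity of KL, $I(S;W)\le\sum_iI(Z_i;W\mid S_{-i})\le N\rho$. Therefore
\[
\err(B,A)\le\beta+4\theta N\rho\le\beta+16\alpha Km\rho\le2\beta .\tag*{\qedsymbol}
\]

\subsection{Proof of Theorem~\ref{th:one} (Reduction with Few Users)}
Let $\eps_0=\eps/(120\sqrt{m\Lambda})$. If $m<\Lambda$, run $A$ on the first $N$ examples. By group privacy this is user-level $(m\eps_0,\,me^{m\eps_0}e^{-3K\Lambda})$-DP. Here $m\eps_0\le\eps$, and the second parameter is at most $e^{-K}\le\delta$.

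Now let $m\ge\Lambda$. We apply Lemma~\ref{lem:moment} with $q=q_0=1$ and $\kappa=2\eps_0$. Note that $\alpha\kappa=\frac23\sqrt{\Lambda/m}\le1$.

Let $D$ have independent coordinates with mean $\pi=r/n$, and put $F(D)=\E[\psi(T([M]\setminus D))\mid D]$. By (a)--(c), $F=G$ when $|D|=rm$, $\E F=\|\psi\|_1$, and $F$ is $\kappa$-log-Lipschitz. The Doob martingale of $\log F$ has increments $c_i(D_i-\pi)$, where $c_i$ is predictable and $|c_i|\le\kappa$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
\[
\log\E F^t\le t\,\E\log F+t^2\kappa^2rm\qquad\text{for }|t|\le\alpha .
\]
The case $t=1$ and Jensen's inequality give $0\le\log\|\psi\|_1-\E\log F\le\kappa^2rm$. Hence
\[
\E(F/\|\psi\|_1)^{\pm\alpha}\le e^{2\alpha^2\kappa^2rm}\le e^{\Lambda r}.
\]
Conditioning on $|D|=rm$ costs a factor $M+1\le e^\Lambda$, which proves \eqref{eq:mom}. Since $\Gamma_1=1$, the error is at most $\beta$. \qed

\subsection{Proof of Corollary~\ref{cor:finite} (Few Outputs)}
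Let $N=\lceil3840\Lambda\rceil N_0$ and $\nu=N_0/N$. Running $A_0$ on a uniform subsample of $N_0$ out of $N$ examples is $(\log(1+\nu(e^\eps-1)),\nu\delta)$-DP \citep{balle2018}, and so it is $(2\nu\eps,\nu\delta)$-DP.

Let $A$ do this and then, with probability $\beta$, replace the output by a uniform element of $\mathcal W$. This standard step changes the output law by at most $\beta$ in TV. Every output now has probability at least $\beta/|\mathcal W|\ge\delta/\eps$. So likelihood ratios between neighbors are at most $e^{2\nu\eps}+\nu\eps\le e^{3\nu\eps}$, and $A$ satisfies \eqref{eq:tail}.

Since $I(S;W)\le\log|\mathcal W|$, Theorem~\ref{th:main} and Lemma~\ref{lem:info} give $\err(B,A)\le2\beta$ as soon as
\[
n\ge\max\Big\{\frac{8N}m,\ \frac{128\,\alpha K\log|\mathcal W|}{\beta}\Big\}.
\]
The right side depends on $n$ only through $\Lambda$, so this holds for some $n=\widetilde O(N_0/m+\eps^{-2}\log|\mathcal W|)$. \qed

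\end{document}
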